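# A Sharp Threshold for the Dense Disjoint k-Tree Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Disjoint $k$-Tree Cover Problem is to cover a terminal set $S$ in a graph $G=(V,E)$ by at most $k$ vertex-disjoint trees, minimizing the largest tree cost. For $\epsilon$-dense instances in which $k$ and $|S|/k$ tend to infinity, we show that approximation schemes end at $k=\epsilon|V\setminus S|$. Up to this value, every ratio $1+\delta$ is achievable. If $k$ is larger by any constant factor, some ratio above 1 is NP-hard. As that factor grows, the lower bound tends to 2, which is best possible in this range. In general graphs with edge costs, we prove that every ratio below $192/95>2$ is NP-hard.

## 1 Introduction

An instance of the Disjoint $k$-Tree Cover Problem consists of a graph $G=(V,E)$ with edge costs, terminals $S\subseteq V$ and an integer $k$. A solution is a family of at most $k$ vertex-disjoint trees of $G$ covering $S$. Its cost is that of its most expensive tree, and $OPT$ denotes the minimum cost. We consider only feasible instances and write $n=|S|$, $W=V\setminus S$ and $m=|W|$. Following Karpinski and Zelikovsky ([KZ98]), an instance is *$\epsilon$-dense* if all edges cost 1 and each terminal has at least $\epsilon m$ neighbours in $W$.

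Hauptmann, Kühl, Schmied and Viehmann ([HKSV08], Theorem 3.2) gave an approximation scheme for $\epsilon$-dense instances under three hypotheses: $k\in\omega(\sqrt n)$, $k\in o(n)$ and $m\in\Omega(n)$. They left the case of general graphs open.

The earlier lower bounds known to us do not exceed $3/2$. Xu and Wen ([XW10]) proved this bound for trees that may overlap. For disjoint trees it follows from the NP-hardness of partitioning a graph into three-vertex paths. Qiao et al. ([QCLW26]) prove a bound of $1688/1687$ for disjoint trees in metric complete graphs with $S=V$. For the related balanced connected partition problem, Chataigner et al. ([CSW07]) proved a bound of $6/5$ for the max-min objective, and Casel et al. ([CFINZ21]) gave 3-approximations for the max-min and min-max objectives.

In this paper we show that the approximability of the dense problem is governed by the parameter
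$$\beta=\epsilon m/k .$$

| Instances | Achievable ratio | NP-hard ratio |
|---|---|---|
| $\epsilon$-dense, $\beta\ge1$ | $1+\delta$ | |
| $\epsilon$-dense, fixed $\beta<1$ | $\min\{1/\beta,2\}+\delta$ | $1+\Omega(1-\beta)$ |
| $\epsilon$-dense, small fixed $\beta$ | $2+\delta$ | $2-O(1/\log\log(1/\beta))$ |
| graphs with edge costs | | $192/95-\delta$ |

*Table 1: The bounds proved here. The algorithms require $k$ and $n/k$ to exceed a constant depending on $\epsilon$ and $\delta$. The dense lower bounds hold with $k=\Theta(n^\gamma)$, for all fixed rational $\epsilon,\gamma\in(0,1]$.*

The hypotheses of [HKSV08] force $\beta\to\infty$. They can thus be weakened to $k\in\omega(1)\cap o(n)$ and $\beta\ge1-o(1)$, and the constant 1 is optimal unless P = NP. Just below this threshold the best ratio is $1+\Theta(1-\beta)$. If either $k\in o(n)$ or $m\in\Omega(n)$ is dropped from their theorem, every ratio below 2 becomes NP-hard.

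The main difficulty is that, for fixed $\beta>0$, stars centered at non-terminals can absorb an arbitrary set of $\Omega(n)$ terminals. A reduction must therefore survive the deletion of a constant fraction of its vertices. We prove such a gap. It is NP-hard to distinguish graphs that split into $k$ connected sets of size at most $L$ from graphs in which any $k$ disjoint connected sets of size at most $(2-\eta)L$ miss $\Omega_\eta(kL)$ vertices.

The reduction stacks conflict graphs in the style of [FGLSS96], with rapidly decreasing soundness. Stacking gadgets so that one route gains load at every level is an idea from the hardness proof for directed confluent flows in [CKLRSV07]. Our trap vertices resemble the clause vertices in reductions for disjoint connected subgraphs (cf. [HPW09]). The star algorithm refines the greedy picks of [KZ98] and [HKSV08].

Section 2 establishes the gap, and Section 3 transfers it to dense instances. Section 4 contains the algorithms. Section 5 treats general graphs.

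## 2 A Gap for Partial Covers by Connected Sets

### 2.1 Independent Transversals

We use the following consequence of the PCP theorem, its bounded-occurrence form in [F98], and parallel repetition ([R98]). For each fixed integer $s\ge2$, a 3CNF formula $\varphi$ can be transformed in polynomial time into a nonempty system of two-variable constraints with these properties:

- Each single constraint is satisfiable.
- Domain sizes and numbers of occurrences of variables are at most $s^{O(1)}$.
- If $\varphi$ is satisfiable, so is the system. Otherwise every assignment satisfies at most a $1/s$ fraction of the constraints.

Form a graph $\Gamma$ with one *class* of vertices per constraint, consisting of its satisfying pairs of values. Join two vertices of different classes if they give different values to a common variable. An independent set meeting $j$ classes yields an assignment satisfying $j$ constraints. This proves the next lemma.

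**Lemma 2.1.** *There is an integer $g$ such that, for each fixed $s\ge2$, one can compute from $\varphi$ in polynomial time a graph $\Gamma$ partitioned into $N\ge1$ nonempty classes, with the following properties. Class sizes and degrees are at most $s^g$, and there are at most $s^gN$ edges. If $\varphi$ is satisfiable, some independent set meets every class. Otherwise every independent set meets at most $N/s$ classes.*

Taking disjoint copies of $\Gamma$ preserves these properties.

### 2.2 The Layered Graph

Fix an integer $D\ge1$ and define constants
$$K_0=1,\qquad s_i=2D^2K_{i-1},\qquad K_i=(1+s_i^g)K_{i-1}\qquad(1\le i\le D).$$
Let $N_i$ be the number of classes given by Lemma 2.1 for $s=s_i$. We build a graph $C_D$ with sets of *ports* $P_0,\dots,P_D$. Some vertices will be *marked*.

The set $P_0$ consists of marked vertices, and its size is a positive multiple of $N_1\cdots N_D$. Suppose that $P_{i-1}$ has been built and that $N_i\cdots N_D$ divides its size. Let $\Gamma_i$ consist of $|P_{i-1}|/N_i$ copies of the graph of Lemma 2.1 for $s_i$. Index its classes by $P_{i-1}$. *Layer $i$* consists of the following new vertices.

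1. For each $p\in P_{i-1}$ there is an unmarked vertex $p^+$.
2. For each vertex $a$ in class $p$ there is a path $Q_a$ from $p$ to $p^+$. Its inner vertices are unmarked vertices $(a,e)$, one for each edge $e$ of $\Gamma_i$ at $a$, in any order.
3. For each edge $e=aa'$ of $\Gamma_i$ there are two marked vertices, the *trap* $t_e$ and the *outlet* $o_e$. Both are joined to $(a,e)$ and $(a',e)$.

The set $P_i$ consists of the vertices $p^+$ and $o_e$. Its size is a multiple of $|P_{i-1}|/N_i$, so the construction can continue. Moreover, $|P_{i-1}|\le|P_i|\le K_i|P_0|$.

We call the vertices of $P_D$ *roots* and put $k_0=|P_D|$. The graph $C_D$ has $O(k_0)$ vertices and is built in polynomial time. Every component contains a root. By the choice of $|P_0|$, we can make $k_0$ exceed any given constant.

**Case 1: $\varphi$ is satisfiable.** In each $\Gamma_i$ choose an independent set with one vertex per class. Take the paths $Q_a$ of the chosen vertices. For each edge $e$, select an unchosen end $a'$ and take the path $t_e,(a',e),o_e$.

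Exactly one of these paths ends at each port outside $P_0$, and exactly one starts at each port outside $P_D$. They concatenate into $k_0$ disjoint paths, each ending at a root. A concatenation starting in $P_0$ has one marked vertex. Any other starts at a trap $t_e$ and has exactly the two marked vertices $t_e,o_e$.

Each vertex not yet covered is an inner vertex of some $Q_a$. Add it to the set containing the nearest preceding covered vertex of $Q_a$. Class sizes and degrees in the $\Gamma_i$ are bounded, so each resulting set has at most $Z$ vertices, for a constant $Z=Z(D)$.

**Case 2: $\varphi$ is unsatisfiable.** Consider disjoint connected sets, each containing a root and at most $D$ marked vertices. Let $u_0$ be the number of uncovered vertices of $P_0$, and let $u_i$ be the number of uncovered marked vertices of layer $i$. Let $\mathcal T$ be the family of those sets that meet $P_0$. Then
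$$|\mathcal T|\ge(|P_0|-u_0)/D .$$

A set in $\mathcal T$ has at most $D-1$ marked vertices outside $P_0$. Hence $\mathcal T=\bigcup_{i=1}^D\mathcal T_i$, where $\mathcal T_i$ consists of the members with no marked vertex in layer $i$.

Each $T\in\mathcal T_i$ connects $P_0$ to $P_D$. It therefore contains a path from $P_{i-1}$ to $P_i$ whose inner vertices are non-port vertices of layer $i$. This path avoids the traps and outlets of that layer, so it equals $Q_{a(T)}$ for some vertex $a(T)$ of $\Gamma_i$. By disjointness, the vertices $a(T)$ lie in distinct classes.

Suppose that $e=a(T)a(T')$ is an edge, with $T,T'\in\mathcal T_i$. The only two neighbours of $t_e$ lie in $T$ and $T'$, and neither set contains $t_e$. Since $t_e$ is not a root, it is uncovered. The vertices $a(T)$ thus span at most $u_i$ edges. Deleting one end of each leaves an independent set, so
$$|\mathcal T_i|\le\frac{|P_{i-1}|}{s_i}+u_i\le\frac{|P_0|}{2D^2}+u_i .$$
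Summing over $i$ and comparing with the lower bound on $|\mathcal T|$ gives
$$\sum_{i=0}^D u_i\ge\frac{|P_0|}{2D}\ge c_0k_0,\qquad\text{where } c_0=\frac1{2DK_D}.$$
Finally, $\log K_i\le(g+1)\log K_{i-1}+O(\log 2D)$, and hence $c_0\ge2^{-2^{O(D)}}$. We record both cases.

**Lemma 2.2.** *(a) If $\varphi$ is satisfiable, $C_D$ splits into $k_0$ connected sets, each with exactly one root, at most two marked vertices and at most $Z$ vertices.*

*(b) If $\varphi$ is unsatisfiable, any disjoint connected sets, each containing a root and at most $D$ marked vertices, leave at least $c_0k_0$ marked vertices uncovered.*

### 2.3 Weights and Leaves

Next we remove the requirement that every set contain a root. Fix an integer $R\ge3$ and take $D=R$. Give each marked vertex weight 1 and each other vertex weight 0, and then add $R$ to the weight of each root. For an integer $M\ge\max\{Z,12R/c_0\}$, obtain $G_0$ by attaching $Mw(v)$ new leaves to each vertex $v$ of weight $w(v)$. Put $L=(R+3)M$.

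If $\varphi$ is satisfiable, Lemma 2.2(a) splits $G_0$ into $k_0$ connected sets of size at most $Z+(R+2)M\le L$.

Let $\varphi$ be unsatisfiable. Consider at most $k_0$ disjoint connected sets in $G_0$, each of size at most $(2R-1)M$. Their nonempty traces on $C_D$ are connected. Call a trace *light* if its weight is below $2R$. Let $y$ be the total weight of the vertices of $C_D$ that lie in no light trace.

A light trace contains at most one root, and at least $k_0-y/R$ roots lie in light traces. So at most $y/R$ light traces have no root, and their total weight is at most $2y$. The light traces with a root therefore miss at most $3y$ marked vertices. Lemma 2.2(b) gives $y\ge c_0k_0/3$.

Call a new leaf *stray* if no set contains both it and its neighbour. A trace of weight $x\ge2R$ has at least $(x-2R+1)M\ge xM/(2R)$ stray leaves attached to it. All leaves attached to an uncovered vertex are stray. In total there are at least $yM/(2R)$ stray leaves.

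A covered stray leaf is a set by itself, so at most $k_0$ stray leaves are covered. The number of uncovered vertices is thus at least
$$\frac{c_0k_0M}{6R}-k_0\ \ge\ \frac{c_0k_0M}{12R}\ \ge\ c_1k_0L,\qquad\text{where } c_1=\frac{c_0}{24R^2}.$$

**Theorem 2.1.** *For each fixed $R\ge3$ and each $M$ above a constant, the graph $G_0$ has $O(k_0M)$ vertices and is computable in time polynomial in $|\varphi|$ and $M$. With $L=(R+3)M$ and a constant $c_1\ge2^{-2^{O(R)}}$, the following holds.*

*(a) If $\varphi$ is satisfiable, $G_0$ splits into $k_0$ connected sets of size at most $L$.*

*(b) Otherwise, any family of at most $k_0$ disjoint connected sets of size at most $(2R-1)M$ leaves at least $c_1k_0L$ vertices uncovered.*

## 3 A Lower Bound for the $\epsilon$-Dense Case

Fix rationals $\epsilon,\gamma\in(0,1]$ and $\beta,\eta\in(0,1)$. Apply Theorem 2.1 with $R=\lceil8/\eta\rceil$ and $k_0\ge2/\beta$. Since $k_0$ does not depend on $M$, we may take $M=\max\{M_0,\lceil k_0^{1/\gamma-1}\rceil\}$ for a large constant $M_0$. Put
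$$c=\frac{c_1}4,\qquad \rho=\min\Big\{2-\eta,\ 1+c\,\frac{1-\beta}{\beta}\Big\},\qquad d=\Big\lceil\frac{\beta k_0+1}{1-\beta}\Big\rceil .$$

**The instance.** The terminals are the vertices of $G_0$ and a set $Y$ of $dL$ new vertices. There are $m=\lfloor d/\epsilon\rfloor$ non-terminals. We keep the edges of $G_0$, choose a set $W_0$ of $d$ non-terminals, and join each vertex of $W_0$ to all other vertices. Finally, $k=k_0+d$.

Each terminal has $d\ge\epsilon m$ non-terminal neighbours, so the instance is $\epsilon$-dense. The choice of $d$ gives
$$\beta k\le\epsilon m\le\beta k+2,\qquad d\le\frac{2\beta k_0}{1-\beta},\qquad k\le\frac{2k_0}{1-\beta}.$$
Also $n=\Theta(k_0M)$, so both $k$ and $m$ are $\Theta(n^\gamma)$.

**Analysis.** If $\varphi$ is satisfiable, take spanning trees of the sets in Theorem 2.1(a), and cover $Y$ by $d$ stars with $L$ leaves each. Thus $OPT\le L$.

Suppose that $\varphi$ is unsatisfiable and that some solution costs at most $\rho L$. Discard its trees without terminals. Since $\eta L\ge8M$, every tree has at most $\rho L+1\le(2R-1)M$ vertices.

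At most $d$ trees meet $W_0$. Set aside $d$ trees including these, or all trees if there are fewer than $d$. At most $k_0$ trees remain. Each lies in $G_0$ or is a single vertex of $Y$. By Theorem 2.1(b), they miss at least $c_1k_0L+dL-k_0$ terminals. The trees set aside cover at most $d(\rho L+1)$ terminals. Therefore
$$c_1k_0L\ \le\ (\rho-1)dL+k\ \le\ \frac{c_1k_0L}{2}+\frac{2k_0}{1-\beta}.$$
This is false once $M_0>4/(c_1(1-\beta))$. Hence $OPT>\rho L$, which proves our main result.

**Theorem 3.1.** *For each rational $\eta\in(0,1)$ there is a constant $c(\eta)\ge2^{-2^{O(1/\eta)}}$ such that, for all rational $\epsilon,\gamma\in(0,1]$ and $\beta\in(0,1)$, it is NP-hard to approximate the $\epsilon$-Dense Disjoint $k$-Tree Cover Problem within*
$$\min\Big\{2-\eta,\ 1+c(\eta)\frac{1-\beta}{\beta}\Big\}.$$
*This holds for instances with $k=\Theta(|S|^\gamma)$ and $\beta k\le\epsilon|V\setminus S|\le\beta k+2$.*

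Taking $\eta=1/2$ gives the bound $1+\Omega(1-\beta)$, with an absolute implied constant. If $\beta\le c(\eta)/2$, the minimum equals $2-\eta$. For small $\beta$ this permits $\eta=O(1/\log\log(1/\beta))$.

For $1/2<\gamma<1$, the instances meet all hypotheses of [HKSV08, Theorem 3.2] except $m\in\Omega(n)$. For $\gamma=1$, they meet all except $k\in o(n)$.

## 4 Algorithms for the $\epsilon$-Dense Case

Throughout this section we use the bound $OPT\ge n/k-1$.

### 4.1 Many Non-Terminals

> **Algorithm Capped-Stars**
>
> **Input:** $X\subseteq S$, $U\subseteq W$, an integer $\ell\ge1$
>
> **Phase 1.** Set $Y:=X$. While $|Y|>\ell/2$, choose an unused $u\in U$ with the most neighbours in $Y$. Join $u$ to $\ell$ of them, or to all of them if there are fewer. Remove these leaves from $Y$.
>
> **Phase 2.** Consider the bipartite graph between $Y$ and the unused vertices of $U$. In each component meeting $Y$, take a spanning tree and delete its non-terminal leaves.
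>
> **Return** the trees of both phases.

**Analysis.** Let $0<\theta\le1$ and $c_\theta=3/\theta^2$. Assume that each $x\in X$ has at least $|X|/\ell+c_\theta+\theta m$ neighbours in $U$.

As long as each terminal of $Y$ has $\theta m$ unused neighbours, the chosen center has at least $\theta|Y|$ neighbours in $Y$. At most $|X|/\ell$ stars have $\ell$ leaves. A smaller star occurs only when $|Y|<\ell/\theta$, and it removes more than $\theta\ell/2$ terminals. So there are at most $2/\theta^2$ smaller stars. By induction, each terminal does keep $\theta m$ unused neighbours.

Phase 2 therefore produces at most $1/\theta$ trees. If such a tree has $y$ terminals, it has at most $y-1$ non-terminals, because these are pairwise non-adjacent and have degree at least 2. Its cost is at most $2y-2\le\ell$.

**Lemma 4.1.** *If each $x\in X$ has at least $|X|/\ell+c_\theta+\theta m$ neighbours in $U$, then Capped-Stars covers $X$ by at most $|X|/\ell+c_\theta$ disjoint trees in $G[X\cup U]$, each of cost at most $\ell$.*

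Now fix a small $\xi>0$, and let
$$\kappa=\min\{k,\epsilon m\},\qquad \theta=\xi\epsilon/2,\qquad \ell=\Big\lceil\frac n{(1-\xi)\kappa}\Big\rceil .$$
If $\kappa\ge2c_\theta/\xi$, then $n/\ell+c_\theta\le(1-\xi/2)\kappa$. So Lemma 4.1 applies with $X=S$ and $U=W$, and it gives at most $k$ trees. If $n/k\ge K>1$, the ratio is at most
$$\frac{\ell}{n/k-1}\le\frac k\kappa\cdot\frac{(1-\xi)^{-1}+1/K}{1-1/K}.$$

**Theorem 4.1.** *For all $\epsilon,\delta>0$ there is a $K$ such that $\epsilon$-dense instances with $\min\{k,\epsilon m,n/k\}\ge K$ can be approximated in polynomial time within $(1+\delta)\max\{1,k/(\epsilon m)\}$.*

### 4.2 Few Non-Terminals

We show that the limit 2 in Theorem 3.1 is optimal when $k$ and $n/k$ are at least a large constant $K$. Let $0<\delta\le1$ and $\xi=\delta/8$. By Theorem 4.1 we may assume $\epsilon m<k$.

Give terminals weight 1 and non-terminals weight 0, and ignore components of $G$ without terminals. An optimum solution extends to a partition into at most $k$ connected parts of weight at most $OPT+1$. Lemma A.1 in the Appendix thus computes a partition into at most $k$ connected parts whose largest weight $\Lambda$ satisfies
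$$K\le\Lambda\le2(OPT+1).$$
Pad it with empty parts to exactly $k$ parts. It remains to control the number of non-terminals in each part.

**Case 1: $m\le\xi\Lambda$.** Spanning trees of the parts cost at most $(1+\xi)\Lambda$.

**Case 2: $m>\xi\Lambda$.** Put $A=\lceil6/(\epsilon\xi)\rceil$ and $J=\lceil3/\epsilon\rceil$. For some $s\in\{1,A,\dots,A^{J-1}\}$, the parts whose number of non-terminals lies in $(s,As]$ together hold at most $\epsilon m/3$ non-terminals. Let $t=\lfloor m/(As)\rfloor$, so that $t\le\epsilon m/6<k$.

Dissolve $t$ parts, including all those with more than $As$ non-terminals. Let $X$ be their terminals and $U$ their non-terminals. Then $|X|\le t\Lambda$. Let $X'$ consist of the terminals in $X$ with at least $\epsilon m/3$ neighbours in $U$.

Apply Lemma 4.1 to $X'$ and $U$, with $\theta=\epsilon/6$ and $\ell=\lceil(1+\xi)\Lambda\rceil$. Since $t\ge\xi K/A^J-1$, for large $K$ we have
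$$|X'|/\ell+c_\theta\le t/(1+\xi)+c_\theta\le t\le\epsilon m/6 .$$
So the hypothesis of the lemma holds, and $X'$ is covered by at most $t$ trees.

Each $x\in X\setminus X'$ has at least $\epsilon m/3$ neighbours in undissolved parts with at most $s$ non-terminals. It is therefore adjacent to at least $\epsilon m/(3s)$ such parts. Add these terminals one at a time, each to an adjacent undissolved part that has so far received the fewest. No part receives more than $3s|X|/(\epsilon m)+1\le\xi\Lambda+1$ of them. Take spanning trees of the resulting parts.

In both cases we obtain at most $k$ disjoint trees of cost at most $(1+\xi)\Lambda+A^J+1$. For large $K$ this is at most $(2+\delta)OPT$.

**Theorem 4.2.** *For all $\epsilon,\delta>0$ there is a $K$ such that $\epsilon$-dense instances with $\min\{k,n/k\}\ge K$ can be approximated in polynomial time within $2+\delta$.*

## 5 The Disjoint k-Tree Cover Problem in General Graphs

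The layered graph can also be used to double any hardness gap for the Steiner Tree Problem. Let $1\le\rho\le2$. Consider a connected Steiner tree instance $I$ with positive integer costs and an integer $B\ge1$, where the optimum of $I$ is either at most $B$ or greater than $\rho B$. By the Cook–Levin theorem, we can compute a formula $\varphi$ that is satisfiable exactly when this optimum is at most $B$.

**The instance.** Fix an integer $R\ge1$. Build $C_D$ for $\varphi$ with $D=4R$ and unit edge costs, and put $\mu=ZB$. Attach a new terminal to each marked vertex by an edge of cost $\mu$. For each root $r$, take a copy $I_r$ of $I$ with costs multiplied by $RZ$, and identify one of its terminals with $r$. The terminal set consists of the new pendant vertices and the terminals of the copies. Let $k=k_0$.

**Case 1: the optimum of $I$ is at most $B$.** Take a spanning tree of each set in Lemma 2.2(a). Add its pendant edges and an optimum tree of the copy at its root. This shows $OPT\le Z+2\mu+R\mu\le(R+3)\mu$.

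**Case 2: the optimum of $I$ exceeds $\rho B$.** Suppose that some solution costs at most $2\rho R\mu$. We assign one of its trees to each root $r$.

If some tree lies within $I_r-r$, assign such a tree. Otherwise the tree containing $r$ contains all terminals of $I_r$, and we assign that one. In the second case, the part of the tree in $I_r$ is connected and costs more than $\rho R\mu$. Hence no tree is assigned twice. There are $k$ roots, so every tree is assigned.

It follows that every tree containing a pendant terminal contains a root, and hence the pendant edge as well. The traces on $C_D$ of the trees with a root are therefore disjoint connected sets covering all marked vertices. Each contains at most $2\rho R\le D$ marked vertices. This contradicts Lemma 2.2(b), so $OPT>2\rho R\mu$.

The gap $2\rho R/(R+3)$ tends to $2\rho$ as $R$ grows. By the reduction of Chlebík and Chlebíková ([CC08]), distinguishing the two cases for $I$ is NP-hard for every fixed $\rho<96/95$.

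**Theorem 5.1.** *Let $1\le\rho\le2$ and $\alpha<2\rho$. A polynomial time $\alpha$-approximation for the Disjoint $k$-Tree Cover Problem in graphs with positive integer edge costs would distinguish Steiner tree instances of optimum at most $B$ from those of optimum greater than $\rho B$. In particular, every fixed ratio below $192/95$ is NP-hard.*

## 6 Remarks

We have not determined the exact best ratio for a fixed $\beta\in(0,1)$, and our algorithms do not cover bounded $k$. The instances of Theorem 3.1 contain edges between terminals, as the definition of density allows. Theorem 5.1 requires the trees to be disjoint in the given graph. It makes no claim about the metric closure or about trees that may overlap.

## Appendix

**The Partition Subroutine of Section 4.2**

We adapt the balanced crown decomposition of [CFINZ21]. Let $G$ have nonnegative integer vertex weights $w$, not all zero, and let $\lambda\ge\max_v w(v)$. Suppose that $G$ has a partition $\Pi$ into at most $k$ connected sets of weight at most $\lambda$. We find one with weights at most $2\lambda$.

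A set is *big* if its weight is at least $\lambda$, and *small* otherwise. A *center* of a big connected set $P$ is a vertex $v\in P$ such that all components of $P-v$ are small. We need three facts.

(i) *If $P\subseteq P'$ are big and connected, every center of $P'$ is a center of $P$.* Such a center lies in $P$, since otherwise $P$ would lie in a small component. The claim follows.

(ii) *If $w(P)\ge2\lambda$, there is at most one center.* For two centers $u\ne v$, the component of $P-u$ containing $v$ and the component of $P-v$ containing $u$ would be small sets covering $P$.

(iii) *If $P$ has no center, we can split it into two connected sets which either are both big or both have weight below $2\lambda$.* To see this, maintain a split into nonempty connected sets $A,B$ with $A$ big. Initially $B$ is a single non-cut vertex. Stop if $B$ is big or $w(A)<2\lambda$. Otherwise choose $v\in A$ adjacent to $B$. If $A-v$ has a big component, make it the new $A$ and repeat. If not, add to $B$, one at a time, the components of $A-v$ adjacent to it. Since $v$ is not a center, $B$ becomes big. At that moment its weight is below $2\lambda$ and its complement is connected, as required.

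**Moving branches.** We maintain a partition of the big components of $G$ into big connected parts, starting with the components themselves. A part is *solid* if it has no center. It is a *spider* if it has a center and its weight exceeds $2\lambda$.

The center $h$ of a spider $P$ is its *hub*, and the components of $P-h$ are its *branches*. The hub is *overfull* if $w(P)-w(B)>2\lambda$ for every branch $B$. A branch is *open* if it is adjacent to a non-hub vertex outside itself.

Form a digraph with arcs from each hub to its branches and from each branch to all adjacent hubs. Let $\operatorname{dist}$ denote the distance to the set of open branches. Repeat the first applicable step below, until neither applies.

1. If (iii) splits a solid part into two big sets, perform this split.
2. Take an overfull hub of finite distance, and the first branch $B$ on a shortest path from it. If $B$ is open, move it to a part containing a non-hub neighbour outside $B$. Otherwise move it to the spider of the next hub on the path.

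A spider losing a branch remains a spider with the same hub. Splits and moves of open branches lexicographically increase
$$(\#\text{parts},\ \#\text{solid parts},\ \#\text{spiders},\ -\#\text{branches}).$$
Indeed, by (i) and (ii), a receiving solid part stays solid. A receiving spider either becomes solid, or keeps its hub while $B$ merges with an old branch. Any other receiving part becomes solid, becomes a spider, or absorbs $B$ without creating branches.

The other moves preserve hubs, branches and openness, and they decrease no distance. Between the arrival of a branch at a hub and its departure, the distance of that hub grows by at least 2. So at most $O(|V|^3)$ such moves occur consecutively, and the procedure takes polynomial time.

At termination, let $H$ be the set of hubs of infinite distance. Let $\mathcal B$ consist of their branches and the small components of $G$. Each member of $\mathcal B$ is a component of $G-H$.

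Let $F$ be the union of the parts without a hub in $H$. Each such part of weight above $2\lambda$ splits into two connected sets of weight at most $2\lambda$. For a solid part use (iii). For a spider, whose hub is not overfull, detach its heaviest branch. Thus $F$ is partitioned into at most $w(F)/\lambda$ connected sets of weight at most $2\lambda$.

**Assigning $\mathcal B$.** Consider fractional assignments of members of $\mathcal B$ to adjacent hubs, where $h\in H$ receives weight at most $\lambda-w(h)$. Let $z_B$ be the unassigned fraction of $B$. We show that some such assignment satisfies
$$w(F)/\lambda+|H|+\sum_B z_B\le k.\tag{1}$$

Let $\mathcal A$ consist of the members of $\mathcal B$ that contain no set of $\Pi$. If $T\in\Pi$ meets $B\in\mathcal A$, then $T$ contains a hub adjacent to $B$. Send weight $w(T\cap B)$ from $B$ to this hub. If $w(B)=0$, assign all of $B$ to one such hub. This assigns $\mathcal A$ completely and respects the capacities.

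The hubs can all be saturated by their own branches. Hence flow augmentation extends our assignment to one saturating every hub, without increasing any $z_B$. Then
$$w(V)=w(F)+\lambda|H|+\sum_Bz_Bw(B).$$
Each $B\in\mathcal B\setminus\mathcal A$ contains a set of $\Pi$, so
$$\lambda k\ge w(V)+\sum_{B\notin\mathcal A}(\lambda-w(B))\ge w(V)+\sum_Bz_B(\lambda-w(B)).$$
Together these give (1).

The algorithm minimizes $\sum_Bz_B$ by linear programming. By [ST93], a fractional assignment of jobs to machines can be rounded in polynomial time without increasing its cost, exceeding each capacity by at most the largest job size. We model leaving $B$ unassigned by a private machine of cost 1. After rounding, each hub with its assigned sets has weight at most $2\lambda$. Each unassigned member of $\mathcal B$ becomes a set by itself. By (1), there are at most $k$ sets in total.

The procedure succeeds for every $\lambda$ at least the optimum. Binary search over the integers therefore finds a successful $\lambda$ that is at most the optimum.

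**Lemma A.1.** *If a graph with nonnegative integer vertex weights has a partition into at most $k$ connected sets of weight at most $\lambda^*$, then such a partition with weights at most $2\lambda^*$ can be found in polynomial time, without knowing $\lambda^*$.*
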